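# Conditionally tight domination bounds for quadratic bottleneck knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The quadratic bottleneck knapsack problem has no constant performance ratio in polynomial time unless P = NP. We measure a heuristic instead by the number of feasible solutions that beat its output, and give matching bounds on the exponential growth rate of this number. They cover the selection of exactly $\alpha n$ of $n$ items, for every rational $0<\alpha<1$, and the replications of any fixed knapsack constraint with positive integer data. The upper bounds use randomized algorithms and are unconditional. The lower bounds assume NP ≠ RP and the factor-two gap hardness of vertex cover, which follows from the Unique Games Conjecture. For selecting exactly $k$ items, threshold search with the random greedy algorithm attains the best rate at every density. When $k\to\infty$ and $k=o(n)$, it is beaten by a fraction at most $e^{-(1/2-o(1))k}$ of all solutions, and under the same assumptions the constant $1/2$ cannot be increased. The main tool is a sharp inequality between the independence polynomial of a graph and the expected size of its random greedy independent set.

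**Keywords** Bottleneck · Knapsack problem · Domination analysis · Random greedy · Hard-core model

## 1 Introduction

Let $E=\{1,\dots,n\}$ be a set of items with a cost matrix $Q=(q_{ij})$ and positive integer weights $w_j$. Write $w(S)=\sum_{j\in S}w_j$ and $W=w(E)$. For an integer capacity $0<c<W$, the *quadratic bottleneck knapsack problem* (QBKP) of Zhang and Punnen (2013) is

$$
\begin{aligned}
&\text{Minimize} && f(S)=\max\{q_{ij}: i,j\in S\}\\
&\text{Subject to} && w(S)\ge c,\quad S\subseteq E.
\end{aligned}
$$

With unit weights and $c=k$, the minimal feasible solutions are the $k$-element sets. We write QBKP($k$) for the version with the constraint $|S|=k$ (Punnen and Zhang 2011).

Zhang and Punnen proved that QBKP has no constant performance ratio in polynomial time unless P = NP, even with unit weights. They proposed a semi-greedy heuristic and the *approximate quadratic threshold* (AQT) heuristic, a binary search on the costs that calls an independent set heuristic. Both were assessed experimentally. Since only the order of the costs matters, a natural quantity to bound is

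$$b(S)=\#\{S'\text{ feasible}: f(S')<f(S)\}.$$

In this paper we study how small $b(S)$ can be made in polynomial time. For QBKP($k$) the answer is given by

$$
t(\lambda)=\max_{m=1,2,\dots}\ \ln\frac{1+m\lambda}{(1+\lambda)^{m/2}},\qquad
h(\alpha)=\min_{\lambda>0}\Big\{\tfrac12\ln(1+\lambda)+\alpha\,t(\lambda)-\alpha\ln\lambda\Big\}.
$$

We show that the AQT heuristic, run with the random greedy independent set algorithm, achieves $b(S)\le e^{nh(k/n)}$ with high probability. For general weights put

$$
g_j(\theta,\kappa)=\max\Big\{\tfrac12\ln(1+e^{\theta w_j}),\ \ \ln(1+e^{\theta w_j})-\kappa w_j,\ \ \tfrac12\big(\ln(1+2e^{\theta w_j})-\kappa w_j\big)\Big\},
$$

$$
F(\theta,\kappa)=(\kappa-\theta)c+\sum_j g_j(\theta,\kappa),\qquad \Phi(w,c)=\min_{\theta,\kappa\ge0}F(\theta,\kappa).
$$

A different randomized subroutine achieves $b(S)\le e^{\Phi(w,c)+1}$ in time polynomial in the input size and $W$. Assuming NP ≠ RP and hypothesis (G) of Sect. 2, neither exponent can be lowered by a linear term. This holds for each rational $\alpha$, and for the replications of each fixed pair $(w,c)$.

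Counting the solutions that a heuristic beats is known as domination analysis (Glover and Punnen 1997). We know of no earlier bound of this kind for QBKP. The closest work concerns vertex cover. Berend et al. (2008) showed that the maximal matching heuristic is beaten by at most $(1.839+o(1))^n$ covers, a bound that depends on $n$ alone. Cardinal et al. (2017) find a $k$-vertex cover when a fraction $\varepsilon$ of all $k$-sets are covers. For fixed $k/n$ in their range the time bound is a power of $1/\varepsilon$, whereas we need polynomial time at exponentially small $\varepsilon$. Veldt (2024) proved that the complement of a random greedy independent set is a 2-approximate cover in expectation. His theorem is the limit $\lambda\to\infty$ of our Theorem 6.

We borrow two techniques. Conditioning a random independent set on its part outside a neighborhood comes from Shearer (1995) and Davies et al. (2017). Deleting a vertex with probability inversely proportional to a weight comes from Pitt (1985).

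Section 2 proves the lower bounds and Sect. 3 gives the heuristics that meet them. Section 4 treats small $k$ and the semi-greedy heuristic, and Sect. 5 concludes.

## 2 Computational complexity

We use the following statement.

**(G)** *For every $\eta>0$, it is NP-hard to distinguish $s$-vertex graphs with an independent set of size at least $(\frac12-\eta)s$ from those with no independent set larger than $\eta s$.*

Khot and Regev (2008) derived (G) from the Unique Games Conjecture. An unconditional proof is given in OpenAI (2026, theorem "Explicit cover gap"). As that work is a preprint, we keep (G) as an explicit hypothesis.

Fix positive integers $w_1,\dots,w_d$ with sum $W$, and a rational $0<c<W$. Whenever $cN$ is an integer, the *$N$-fold constraint* has capacity $cN$ and, for each $j$, a class of $N$ items of weight $w_j$. Its value of $\Phi$ is $N\Phi(w,c)$.

Our hard instances are disjoint unions of cliques and graphs from (G). A *plan* consists of a real $\theta$ and numbers $\rho_{jm}\ge0$ ($1\le j\le d$, $m\ge0$), finitely many of them nonzero, such that

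$$2\rho_{j0}+\sum_{m\ge1}m\rho_{jm}=1\quad\text{for all }j.$$

Put $\lambda_j=e^{\theta w_j}$, $\hat m=\max\{m,1\}$ and $p_{jm}=\hat m\lambda_j/(1+\hat m\lambda_j)$, and define

$$
A=\sum_{j,\,m\ge1}w_j\rho_{jm},\qquad M=\sum_{j,\,m\ge0}w_j\rho_{jm}p_{jm},\qquad
\Gamma=\sum_{j,\,m\ge0}\rho_{jm}\ln(1+\hat m\lambda_j)-\theta M .
$$

Let $\operatorname{ent}(p)=-p\ln p-(1-p)\ln(1-p)$.

**Lemma 1** *Assume (G), and fix $\epsilon>0$ and a plan with $A\le c\le M$. Given a graph on the items of an $N$-fold constraint, it is NP-hard to decide whether the number of independent sets of weight at least $cN$ is zero or exceeds $e^{N(\Gamma-\epsilon)}$. If $d=w_1=1$ and $M=c$, the same holds for independent sets of size exactly $cN$.*

*Proof* Fix a small $\delta>0$, rationals $\rho'_{jm}\in[(1-2\delta)\rho_{jm},(1-\delta)\rho_{jm}]$, and $0<\eta<\min\{\delta/2,\delta c/W\}$. Let $G_0$ be an instance of (G) on $s$ vertices. By taking disjoint copies we may assume that $s$ is large. Let $N\ge s^2$ be the least integer for which $cN$ is an integer, and put $n_{jm}=\lfloor\rho'_{jm}N\rfloor$.

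In class $j$ place $n_{jm}$ disjoint copies of $K_m$ for each $m\ge1$. At least $2\rho_{j0}N$ items of the class remain. On them place as many disjoint copies of $G_0$ as fit, leaving fewer than $s$ isolated items.

If $G_0$ has no independent set larger than $\eta s$, then every independent set of the new graph has weight at most
$$(1-\delta)AN+\eta WN+sW<cN.$$

Suppose instead that $G_0$ has an independent set of size at least $(\frac12-\eta)s$. Since $1-2\eta>1-\delta$, the copies of $G_0$ in class $j$ contain $n_{j0}$ independent vertices. The graph therefore has an induced subgraph consisting of $n_{jm}$ separate cliques of size $\hat m$ in class $j$, for all $j$ and all $m\ge0$.

For each pair $(j,m)$, choose $k_{jm}=\lceil\rho_{jm}p_{jm}N\rceil$ of these cliques and one vertex in each. This is possible for small $\delta$ because $p_{jm}<1$. The chosen vertices form an independent set of weight at least $MN\ge cN$. The number of choices is
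$$\prod_{j,m}\binom{n_{jm}}{k_{jm}}\hat m^{k_{jm}}.$$
By Stirling's formula, as $N\to\infty$ and then $\delta\to0$, its logarithm divided by $N$ tends to
$$\sum_{j,m}\rho_{jm}\big(\operatorname{ent}(p_{jm})+p_{jm}\ln\hat m\big)=\sum_{j,m}\rho_{jm}\big(\ln(1+\hat m\lambda_j)-p_{jm}\theta w_j\big)=\Gamma .$$
A sufficiently small $\delta$ proves the first claim. For the second, lower the $k_{1m}$ by $O(1)$ so that they sum to $cN$. This does not change the limit. □

We next check that the minimum defining $\Phi$ exists. Since $g_j\ge w_j\max\{\theta/2,\theta-\kappa\}$,
$$F(\theta,\kappa)\ge\max\{(W-c)\theta/2,\ (\kappa-\theta)c\},\tag{1}$$
so $F$ has bounded sublevel sets on the quadrant.

**Theorem 2** *Assume (G) and NP ≠ RP, and let $\epsilon>0$. No randomized polynomial time algorithm achieves either of the following with probability at least $1/2$ on all sufficiently large instances, even when $Q$ is a symmetric 0-1 matrix:*

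*(a) $b(S)\le e^{n(h(\alpha)-\epsilon)}$ for QBKP($\alpha n$), where $\alpha\in(0,1)$ is any fixed rational;*

*(b) $b(S)\le e^{N(\Phi(w,c)-\epsilon)}$ for QBKP with the $N$-fold constraints of any fixed $(w,c)$.*

*Proof* Let $Q$ be the adjacency matrix of the graph in Lemma 1. In the first case of that lemma no feasible solution has value 0. In the second, every solution of value 1 has $b(S)>e^{N(\Gamma-\epsilon)}$. An algorithm achieving $b(S)\le e^{N(\Gamma-\epsilon)}$ would separate the two cases with one-sided error. It remains to find suitable plans.

(a) Take $d=w_1=1$, $c=\alpha$ and $N=n$, and drop the index $j$. We have $h(\alpha)=\min_\theta\max_{m\ge1}\psi_m(\theta)$, where
$$\psi_m(\theta)=\tfrac{1-\alpha m}{2}\ln(1+e^\theta)+\alpha\ln(1+me^\theta)-\alpha\theta .$$
The function $\psi_1$ tends to infinity as $\theta\to\pm\infty$, and on a bounded interval only finitely many $m$ can attain the maximum. So a minimizer $\theta$ exists. At this point $\sum_m\pi_m\psi_m'(\theta)=0$ for some probability vector $\pi$ supported on the maximizing indices.

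Put $\rho_m=\alpha\pi_m$ for $m\ge1$ and $\rho_0=(1-\sum_{m\ge1} m\rho_m)/2$. The last equation becomes
$$\rho_0p_0+\sum_{m\ge1}\rho_mp_m=\alpha.$$
Since $\sum_{m\ge1}\rho_m=\alpha$ and $p_m<1$, it forces $\rho_0>0$. We obtain a plan with $A=M=\alpha$ and $\Gamma=\sum_m\pi_m\psi_m(\theta)=h(\alpha)$.

(b) The function $F$ is convex. At a minimizer $(\theta,\kappa)$ it has a nonnegative subgradient orthogonal to $(\theta,\kappa)$. This subgradient is the gradient obtained by replacing each $g_j$ with a convex combination of those of its three terms that attain the maximum. Write the coefficients, in order, as $2\rho_{j0}$, $\rho_{j1}$ and $2\rho_{j2}$.

These numbers form a plan, and the subgradient equals $(M-c,\,c-A)$. Thus $A\le c\le M$ and $\theta(M-c)=\kappa(c-A)=0$. Substitution gives $\Gamma=F(\theta,\kappa)=\Phi(w,c)$. □

## 3 Heuristic algorithms

### 3.1 Threshold search

Let $z_1<\dots<z_p$ be the distinct costs. The graph $G_r$ has vertex set $\{i:q_{ii}\le z_r\}$, and $ij$ is an edge when $\max\{q_{ij},q_{ji}\}>z_r$. Thus $f(S)\le z_r$ exactly when $S$ is an independent set of $G_r$.

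The AQT heuristic performs binary search on $r$. At each trial value a subroutine either returns a feasible independent set of $G_r$ or fails. At $r=p$ any feasible set will do.

**Observation 3** *Suppose the subroutine fails with probability at most $e^{-2n}$ whenever its input has more than $B$ feasible independent sets. Then the AQT heuristic returns $S$ with $b(S)\le B$, with probability at least $1-2^{-n}$.*

*Proof* The search ends with a solution of value at most $z_r$, where either $r=1$ or the subroutine failed on $G_{r-1}$. In the first case the solution is optimal. In the second, all better solutions are independent sets of $G_{r-1}$. A union bound over the at most $n^2$ calls completes the proof. □

### 3.2 The random greedy subroutine

> **Algorithm 1: Random Greedy**
>
> $I=\emptyset$;
>
> **while** $G$ has a vertex **do** choose a vertex $v$ uniformly at random, add it to $I$, and delete its closed neighborhood $N[v]$;
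>
> Output $I$.

Let $\operatorname{gr}(G)$ be the expected size of the output. Fix $\lambda>0$, and write $L=\ln(1+\lambda)$ and $t=t(\lambda)$. The *independence polynomial* is $Z(G)=\sum_J\lambda^{|J|}$, summed over all independent sets of $G$, including the empty set. The *hard-core distribution* gives $J$ probability $\lambda^{|J|}/Z(G)$.

**Lemma 4** *For every $\lambda>0$ and every integer $m\ge1$,*
$$t\ge\ln2-\tfrac12\qquad\text{and}\qquad t\ge\tfrac12\,mL\,(1+\lambda)^{1-m}.$$

*Proof* The index 1 in the definition of $t$ gives $t\ge L/2$. This proves both claims when $\lambda\ge1$, since $m\le2^{m-1}$.

Now let $\lambda\le1$. As $mLe^{-mL}\le1/e$, the second claim follows from
$$t\ge(1+\lambda)/(2e).\tag{2}$$
On $[\frac12,1]$ the index 2 gives $t\ge\ln\frac{1+2\lambda}{1+\lambda}\ge\ln\frac43>\ln 2-\frac12$. The function $\ln\frac{1+2\lambda}{1+\lambda}$ is concave, and $\ln\frac43>\frac3{4e}$ and $\ln\frac32>\frac1e$. So (2) holds on this interval.

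For $\lambda\le\frac12$ we have $L\le\lambda-\lambda^2/3$. Use the index $\lceil1/\lambda\rceil$ and put $x=\lambda\lceil1/\lambda\rceil\in[1,1+\lambda]$. Then
$$t\ge\ln(1+x)-\frac x2+\frac{x\lambda}6\ge\ln2-\frac12-\frac{(x-1)^2}8+\frac{x\lambda}6\ge\ln2-\frac12+\frac\lambda6 .$$
This linear bound implies (2), as one checks at $\lambda=0$ ($0.193>0.184$) and at $\lambda=\frac12$ ($0.2764>0.2760$). □

For an independent set $J$ of a graph $H$, let $\nu(J)$ be the number of vertices $u$ of $H$ with $J\not\subseteq N_H[u]$. It is always zero when $H$ is a clique. The next lemma shows that $\nu$ pays for any departure from that case.

**Lemma 5** *Let $H$ have $m\ge1$ vertices, and let $J$ have the hard-core distribution on $H$. Then*
$$\ln Z(H)\le t+\tfrac L2\big(m+\mathbb E\,\nu(J)\big).$$

*Proof* Write $Z=Z(H)$, $D=mL$ and
$$P(a)=\frac{e^a-1}{a}=\int_0^1e^{as}\,ds.$$
The function $P$ is increasing. Its reciprocal $\frac a2\coth\frac a2-\frac a2$ is convex, since $(x\coth x)''=2(x\coth x-1)/\sinh^2x\ge0$.

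We first reduce the claim to one real variable. For a vertex $v$ put $n_v=m-\deg v$, $a_v=n_vL$ and
$$\zeta_v=\sum_{J\ni v}\frac{\lambda^{|J|}}{|J|}\le\sum_{i\ge1}\binom{n_v-1}{i-1}\frac{\lambda^i}{i}=\frac{(1+\lambda)^{n_v}-1}{n_v}=L\,P(a_v).$$
Note that $\sum_v\zeta_v=Z-1$. Let $\bar a=\sum_v\zeta_va_v/(Z-1)$. By Jensen's inequality,
$$D\ge\sum_v\frac{\zeta_v}{P(a_v)}\ge\frac{Z-1}{P(\bar a)}.$$
Define $a$ by $Z=1+DP(a)$. Then $\bar a\ge a$. Also $L\le a\le D$, because $1+m\lambda\le Z\le(1+\lambda)^m$.

If $v\in J$ and $|J|\ge2$, then $\nu(J)$ counts $v$ and every other vertex not adjacent to $v$. Hence $\nu(J)\ge n_v$. For singletons, $\nu(\{v\})=n_v-1$. It follows that
$$LZ\,\mathbb E\,\nu(J)\ge\sum_v\zeta_va_v-D\lambda\ge a(Z-1)-D\lambda=D(e^a-1-\lambda).$$
So it suffices to prove $V(a)\le t$ on $[L,D]$, where
$$V(a)=\ln\big(1+DP(a)\big)-\frac D2-\frac{D(e^a-1-\lambda)}{2(1+DP(a))}.$$

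We show that $V$ is largest at an endpoint. Using $aP=e^a-1$ and $2P'+aP''=e^a$, we find
$$\frac{2(1+DP)^2}{DaP''}\,V'(a)=D\,\frac{P\,(P'-P'')}{P''}-D\lambda\,\frac{P'}{aP''}-1.\tag{3}$$
By symmetry about $s=\frac12$,
$$e^{-a/2}P=\int_0^1\cosh\big(a(s-\tfrac12)\big)ds,\qquad e^{-a/2}(P'-P'')=\int_0^1s(1-s)\cosh\big(a(s-\tfrac12)\big)ds.$$
Both increase for $a>0$, while $e^{-a}P''=\int_0^1s^2e^{a(s-1)}ds$ decreases. Thus the first term on the right of (3) increases. The Cauchy–Schwarz inequality gives $(P'')^2\le P'P'''$, so $P'/(aP'')$ decreases.

The right side of (3) is therefore increasing, and $V'$ can change sign only from negative to positive. Consequently $V(a)\le\max\{V(L),V(D)\}$. Finally,
$$V(L)=\ln(1+m\lambda)-\tfrac12mL\le t,\qquad V(D)=\tfrac12mL(1+\lambda)^{1-m}\le t,$$
by the definition of $t$ and by Lemma 4. □

**Theorem 6** *For every graph $G$ on $n$ vertices and every $\lambda>0$,*
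$$\ln Z(G)\le\frac n2\ln(1+\lambda)+t(\lambda)\operatorname{gr}(G).$$
*Equality holds for disjoint copies of $K_m$ whenever $m$ attains the maximum defining $t(\lambda)$.*

*Proof* Let $X$ have the hard-core distribution on $G$, and put $T_v=X\cap N[v]$. For $u\in N[v]$ define
$$\sigma(u,v)=\begin{cases}1&\text{if }T_u\subsetneq T_v,\\ \frac12&\text{if }T_u=T_v,\\ 0&\text{otherwise.}\end{cases}$$
Then $\sigma(u,v)+\sigma(v,u)\le1$, including when $u=v$. Hence
$$\sum_v\sum_{u\in N[v]}\sigma(u,v)\le\frac12\sum_v|N[v]|.\tag{4}$$

Fix $v$ and condition on $X\setminus N[v]$. Let $H$ be induced by the vertices of $N[v]$ that have no neighbor in $X\setminus N[v]$. The graph $H$ contains $v$, and conditionally $T_v$ has the hard-core distribution on $H$.

For $u$ in $H$ we have $T_u=T_v\cap N_H[u]\subseteq T_v$. The inclusion is strict for exactly $\nu(T_v)$ of these vertices. Therefore
$$\sum_{u\in N[v]}\sigma(u,v)\ge\tfrac12\big(|V(H)|+\nu(T_v)\big).$$
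Moreover,
$$\frac{Z(G-N[v])}{Z(G)}=\Pr[T_v=\emptyset]=\mathbb E\,\frac1{Z(H)}.$$
Jensen's inequality and Lemma 5 now give
$$\ln\frac{Z(G)}{Z(G-N[v])}\le\mathbb E\ln Z(H)\le t+L\,\mathbb E\sum_{u\in N[v]}\sigma(u,v).$$
Averaging over $v$ and using (4), we get
$$\ln Z(G)\le t+\frac1n\sum_v\Big(\frac L2|N[v]|+\ln Z(G-N[v])\Big).$$
Since $\operatorname{gr}(G)=1+\frac1n\sum_v\operatorname{gr}(G-N[v])$, the inequality follows by induction from the graph with no vertices.

For disjoint copies of $K_m$ we have $Z(G)=(1+m\lambda)^{n/m}$ and $\operatorname{gr}(G)=n/m$, which gives the equality case. □

**Theorem 7** *For QBKP($k$) with $0<k<n$, the AQT heuristic with $2n^2$ runs of Algorithm 1 per threshold returns $S$ with $b(S)\le e^{nh(k/n)}$, with probability at least $1-2^{-n}$.*

*Proof* A run succeeds if $|I|\ge k$, in which case we keep any $k$ elements of $I$. Suppose $G_r$ has more than $e^{nh(k/n)}$ independent $k$-sets. At a value of $\lambda$ attaining $h(k/n)$,
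$$\ln Z(G_r)>nh(k/n)+k\ln\lambda=nL/2+kt.$$
As $G_r$ has at most $n$ vertices, Theorem 6 gives
$$k<\operatorname{gr}(G_r)\le k-1+n\Pr[|I|\ge k].$$
Each run thus succeeds with probability at least $1/n$, and Observation 3 applies. □

The parameter $\lambda$ occurs only in the analysis, so the same subroutine meets the lower bound of Theorem 2(a) for every $\alpha$.

### 3.3 General weights

Fix $\theta\ge0$, and put $\lambda_v=e^{\theta w_v}\ge1$ and $L_v=\ln(1+\lambda_v)$. In this subsection $Z(G)=\sum_Je^{\theta w(J)}$, and $X$ is a random independent set drawn with probability proportional to $e^{\theta w(X)}$.

> **Algorithm 2: Random Cycle Deletion**
>
> **while** $G$ has a cycle **do** take any cycle and delete one of its vertices, choosing $v$ with probability proportional to $1/L_v$;
>
> Output a maximum weight independent set $I$ of the remaining forest.

Define $x_v$ by
$$\Pr[v\notin X]=Z(G-v)/Z(G)=e^{-x_vL_v}.$$
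Whatever the rest of $X$ is, the conditional probability that $v\notin X$ is at least $1/(1+\lambda_v)$. In particular $0\le x_v\le1$.

**Lemma 8** *Let $v,v'$ be distinct neighbors of $u$. If $0\le y'\le y\le\min\{x_u,x_v\}$ and $y'\le x_{v'}$, then $2x_u+y+y'\le2$.*

*Proof* Let $\beta$ be the probability that $X$ contains a neighbor of $u$. Then $(1-x_u)L_u=\ln(1-\beta+\beta e^{L_u})$. The right side is convex in $L_u$ and vanishes at 0. Since $L_u\ge\ln2$,
$$2^{1-x_u}\ge1+\beta.\tag{5}$$

Put $Y=1-2^{-y}$, $Y'=1-2^{-y'}$ and $r=1/(1+\lambda_v)\le\frac12$. We have $\Pr[v'\in X]\ge Y'$, so
$$1-\beta\le\Pr[v\notin X]-\Pr[v\notin X,\ v'\in X]\le r^y-rY'.$$
The last expression is nondecreasing in $r\in(0,1]$, because $Y'\le y\le1$. Evaluating it at $r=\frac12$ gives $\beta\ge Y+Y'/2$. Together with (5) and $x_u\ge y$, this implies $2(1-Y)\ge1+Y$, so $Y\le\frac13$. It also implies
$$2^{2-2x_u-y-y'}\ge(1+Y+Y'/2)^2(1-Y)(1-Y').$$
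The right side is log-concave in $Y'\in[0,Y]$. Its values at the endpoints are $1+Y(1-Y-Y^2)$ and $(1+Y(1-3Y)/2)^2$. Both are at least 1, which proves the lemma. □

**Lemma 9** *For every $\kappa\ge0$, the output of Algorithm 2 satisfies*
$$\ln Z(G)\le\sum_{v\in V(G)}g_v(\theta,\kappa)+\kappa\,\mathbb E\,w(I).$$

*Proof* We use induction on the number of vertices. Suppose first that the algorithm takes a cycle $C$. Assign each edge of $C$ to an endpoint with the larger value of $x$, breaking ties arbitrarily.

If $u$ receives both its edges $uv$ and $uv'$, Lemma 8 gives $(x_u+x_v)+(x_u+x_{v'})\le2$. If it receives only $uv$, then $x_{v'}\ge x_u\ge x_v$, and Lemma 8 with $y=y'=x_v$ gives $x_u+x_v\le1$. Summing over the edges yields $\sum_{v\in C}(x_v-\frac12)\le0$.

The deletion probabilities are proportional to $1/L_v$. So the deleted vertex $v$ satisfies
$$\mathbb E\ln\frac{Z(G)}{Z(G-v)}=\mathbb E[x_vL_v]\le\mathbb E[L_v/2]\le\mathbb E\,g_v,$$
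and the induction hypothesis finishes this case.

Now let $G$ be a forest, so that $I$ has maximum weight. If some $x_v\le\frac12$, then $\ln Z(G)\le g_v+\ln Z(G-v)$, and we apply induction to $G-v$. Otherwise Lemma 8 with $y=y'=\frac12$ shows that no vertex has two neighbors.

Both sides of the claim add over components, and an isolated vertex is covered by the second term of $g_v$. It remains to prove, for an edge $uv$ with $w_u\ge w_v$, that
$$\ln(1+\lambda_u+\lambda_v)\le g_u+g_v+\kappa w_u.\tag{6}$$

If $\kappa\ge\theta$, the third terms of $g_u$ and $g_v$ show that the right side is at least
$$\tfrac12\ln\big((1+2\lambda_u)(1+2\lambda_v)\lambda_u/\lambda_v\big)\ge\ln(1+2\lambda_u),$$
which gives (6).

If $\kappa<\theta$, write $\lambda=\lambda_v$. Since $g_u+\kappa w_u\ge L_u$ and $\lambda_u\ge\lambda$, it suffices to show $e^{g_v}\ge(1+2\lambda)/(1+\lambda)$. We know that $e^{g_v}\ge\max\{1+1/\lambda,\sqrt{1+\lambda}\}$. The first entry suffices when $\lambda^2\le\lambda+1$. The second suffices otherwise, because $(1+\lambda)^3-(1+2\lambda)^2=\lambda(\lambda^2-\lambda-1)$. □

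**Theorem 10** *There is a randomized algorithm for QBKP, with running time polynomial in the input size and $W$, that returns $S$ with $b(S)\le e^{\Phi(w,c)+1}$ with probability at least $1-2^{-n}$.*

*Proof* By (1) and $F(0,0)=n\ln2$, every minimizer of $F$ has $\theta\le2n$. Also $F$ is $W$-Lipschitz in $\theta$. Hence some $\theta$ in the grid $\{0,1/W,2/W,\dots,2n\}$ and some $\kappa\ge0$ satisfy $F(\theta,\kappa)\le\Phi+1$.

Use the AQT heuristic, running Algorithm 2 a total of $4nW$ times for each grid value at each threshold. Suppose $G_r$ has more than $e^{\Phi+1}$ feasible independent sets. For the pair $(\theta,\kappa)$ above,
$$\ln Z(G_r)>F(\theta,\kappa)+\theta c=\kappa c+\sum_{j\in E}g_j.$$
Since all $g_j$ are nonnegative, Lemma 9 gives $\mathbb E\,w(I)>c$. By integrality, $\Pr[w(I)\ge c]\ge1/W$.

Computing the deletion probabilities to polynomially many bits changes the distribution of a run by at most $1/(2W)$ in total variation. Each run at this $\theta$ then succeeds with probability at least $1/(2W)$, and Observation 3 applies. □

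For the $N$-fold constraints of a fixed $(w,c)$ this algorithm runs in polynomial time, and it meets the bound of Theorem 2(b).

## 4 Small cardinalities and the semi-greedy heuristic

Table 1 compares the bound $e^{nh(\alpha)}$ with the total number $e^{n\operatorname{ent}(\alpha)+o(n)}$ of solutions of QBKP($\alpha n$). In each row the function $\psi_m$ from Theorem 2 is convex. At $\theta=\ln\lambda$ it is stationary and attains the maximum over all indices, which certifies the value of $h$.

**Table 1** Values of the exponent, rounded to three decimals

| $\alpha$ | $\lambda$ | clique size $m$ | $e^{h(\alpha)}$ | $e^{\operatorname{ent}(\alpha)}$ |
|---|---|---|---|---|
| 1/2 | 2 | 1 | 1.612 | 2.000 |
| 3/10 | 1 | 2 | 1.597 | 1.842 |
| 5/27 | 1/2 | 3 | 1.474 | 1.615 |

For small $\alpha$ the answer has a simple form.

**Corollary 11** *(a) For $k\le n/4$, the guarantee of Theorem 7 implies $b(S)\le(\sqrt e\,n/k)^k$, and hence*
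$$b(S)\Big/\binom nk\le\exp\Big(-\frac k2+O\Big(\frac{k^2}n+\ln(k+1)\Big)\Big).$$
*(b) Assume (G) and NP ≠ RP, and let $\epsilon>0$. No randomized polynomial time algorithm achieves $b(S)/\binom nk\le e^{-(1/2+\epsilon)k}$ with probability at least $1/2$ on all instances with $k\le\sqrt n$ and $k$ sufficiently large.*

*Proof* (a) Put $\alpha=k/n$ and $\lambda=2\alpha$. The concave function $x\mapsto\ln(1+x\lambda)-xL/2$ is largest at $x=2/L-1/\lambda$. This is at most $1+1/\lambda$, since $L\ge2\lambda/(2+\lambda)$. So $t$ is attained at some $m\le2+1/\lambda$, and $\alpha m\le1$. Using $L\le\lambda$ and $\ln(1+x)-x/2\le\ln2-\frac12$, we get
$$h(\alpha)\le\tfrac{1-\alpha m}2\lambda+\alpha\ln(1+m\lambda)-\alpha\ln\lambda\le\alpha\ln\tfrac1\alpha+\tfrac\alpha2 .$$
This is the first bound. The second follows from Stirling's formula.

(b) For $\alpha<\frac12$, Lemma 4 gives
$$h(\alpha)\ge\tfrac12\operatorname{ent}(2\alpha)+\alpha(\ln2-\tfrac12)=\alpha\ln\tfrac1\alpha+\tfrac\alpha2-O(\alpha^2).$$
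Fix a small rational $\alpha$ and let $k=\alpha N$. By Lemma 1 and the plan in Theorem 2(a), it is NP-hard to distinguish $N$-vertex graphs with no independent $k$-set from those with more than $e^{N(h(\alpha)-\alpha^2)}$ such sets.

Replace each vertex by a clique of $N$ copies, and join all copies of adjacent vertices. The new graph has $n=N^2$ vertices, and the number of independent $k$-sets is multiplied by $N^k$. Since $\binom nk\le(eN^2/k)^k$, their fraction among all $k$-sets is either zero or at least $e^{-k/2-O(\alpha)k}$. Choose $\alpha$ small in terms of $\epsilon$ and argue as in Theorem 2. □

The semi-greedy heuristic of Zhang and Punnen has no comparable guarantee. It starts from one item and repeatedly adds one of the $\gamma$ items $j\notin S$ with smallest $\max_{i\in S}q_{ij}$.

**Observation 12** *For every $\gamma\ge1$ and $k\ge3$ there are instances of QBKP($k$), with $n\to\infty$, on which every semi-greedy run has $b(S)/\binom nk\ge e^{-3\gamma}-o(1)$.*

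*Proof* Divide the items into groups, each with $k-2$ ordinary items and $\gamma$ decoys. Diagonal costs are 0. Two ordinary items cost 1, a decoy and an ordinary item of the same group cost 0, and all other pairs cost 2.

Every run takes a decoy as its first or second item, and every $k$-set containing a decoy has value 2. The $k$-sets without decoys have value 1. Their fraction tends to $(1+\gamma/(k-2))^{-k}\ge e^{-3\gamma}$. □

## 5 Conclusions

The threshold heuristic for QBKP admits a worst-case guarantee when quality is measured by the number of better solutions. Under (G) and NP ≠ RP, its exponent is best possible in polynomial time for every fixed rational density and for the replications of every fixed knapsack constraint.

We leave two questions open. One is whether deterministic algorithms can attain the same exponents. The other is whether the bound of Theorem 10 can be achieved in polynomial time when the weights are exponentially large.
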